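# Epi-Convergent Limit Extremal Problems: A Critical Speed and Its Removal by Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the epi-limit of a sequence of quasiconvex functions on $R^m$, using one value and one normal vector of each function. The solution set is assumed nonempty and bounded. The sublevel sets above the optimal value are assumed to contain moving balls whose radii do not increase and decay at most polynomially. The speed of a ball is its displacement per step divided by its radius. For $m\ge2$, the critical speed for deterministic methods lies between $1/(4\sqrt m)$ and $1/\sqrt{m-1}$. If the data are fixed in advance, a single randomized method solves almost surely every problem of bounded speed, however large the bound.

*AMS Subj. Classification:* 90C26, 90C31, 49J45, 52A40, 68W20

*Key Words:* limit extremal problems, epi-convergence, quasiconvex functions, cutting planes, randomized methods, Wills functional

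## 1. Introduction

In a **limit extremal problem** one has to solve

$$f^*=\inf\{f(x):\ x\in X\} \tag{1.1}$$

while seeing only approximations $f_1,f_2,\dots$ of $f$, one at a time. The solution set of (1.1) is denoted by $X^*$.

We write $B(x,r)$ for the closed Euclidean ball and $B$ for the unit ball. The distance from $x$ to a set $K$ is $\rho(x,K)$, and the projection of $x$ onto $X$ is $\Pi(X,x)$. The orthogonal projection onto a subspace $F$ is $\Pi_F$. The normal cone to a sublevel set is

$$\mathcal Df_k(x):=\{\xi:\ \langle\xi,y-x\rangle\le0\ \text{ whenever } f_k(y)\le f_k(x)\}.$$

**Definition 1.1.** The functions $f_k$ **epi-converge on $X$** to $f:X\to(-\infty,+\infty]$ if, for each $x\in X$, every sequence $v_k\to x$ in $X$ satisfies $\liminf f_k(v_k)\ge f(x)$, and some such sequence satisfies $f_k(v_k)\to f(x)$.

The following assumptions hold throughout:

1) $X\subset R^m$ is nonempty, closed and convex, and $x^0\in X$ is given;

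2) the functions $f_k:R^m\to R$ are Borel and quasiconvex, and they epi-converge on $X$ to $f$;

3) $f^*$ is finite, and $X^*$ is nonempty and bounded;

4) Borel selections $\xi_k(x)\in\mathcal Df_k(x)$ are fixed, with $\xi_k(x)\ne0$ at every $x\in X$ that does not minimize $f_k$ on $X$.

At step $k$ a **method** chooses $x_k\in X$ and receives $f_k(x_k)$ and $\xi_k(x_k)$. It also issues answers $y_1,y_2,\dots$, each after finitely many steps. It **solves** the problem if $\rho(y_n,X^*)\to0$. A randomized method may use random numbers, on which the data $f_k,\xi_k$ do not depend. Arithmetic work is not counted.

Ermolev and Nurminskii [4] solved (1.1) by the subgradient method for uniformly convergent convex functions on a compact set. Ivanov [9] extended this to continuously convergent quasiconvex functions and unbounded $X$. His proofs rest on a fixed ball, which lies in $\{f_k<a\}$ for all large $k$ when $a>f^*$ [9, Lemma 2.1].

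Epi-convergence appears in [9] only in the study of optimal values, and it does not provide such a ball. For example, $f_k(v,s)=k^2|v|+|s|$ epi-converges on $R^2$. A normalized step of length $\lambda_k$ along the subgradient $(\pm k^2,\operatorname{sign}s)$ changes $s$ by at most $\lambda_k/k^2$. So the Shor–Polyak method with bounded steps fails from distant starting points.

Under epi-convergence the ball may have to shrink and to move. We ask how fast it may move if the problem is to remain solvable by any method.

**Definition 1.2.** A level $a$ **has speed** $\theta_k$ if there are a bounded sequence $z_k\in X$, a nonincreasing sequence $r_k>0$ and a number $p>0$ such that, for all large $k$,

$$B(z_k,r_k)\subset\{f_k\le a\},\qquad \|z_{k+1}-z_k\|\le\theta_kr_k,\qquad r_k\ge k^{-p}. \tag{1.2}$$

The problem has speed $\theta_k$ if every level $a>f^*$ has it.

The problems of [9] and the example above have speed $0$. By (1.2) and Assumption 4, for all large $k$ and all $x\in X$,

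$$f_k(x)>a\quad\Longrightarrow\quad \xi_k(x)\neq0\ \text{ and }\ \langle\xi_k(x),x-z_k\rangle\ge r_k\|\xi_k(x)\|. \tag{1.3}$$

Error bounds for tracking a moving minimizer are given in [11, 14]; they grow with the drift. For a fixed target, the optimal cumulative error of cutting planes has order $\sqrt m$ [7]. Our question is different, since the ball must be hit even when it moves by many radii in one step. We know of no earlier answer to it.

We borrow several devices. Cuts through random points are studied in [3]. Intrinsic volumes serve as potentials in [13], and centroids of parallel bodies are used in [2, 6]. For the Wills functional see [8, 12]. The coordinate-by-coordinate adversary of Section 5 goes back to [5].

Under Assumptions 1–4 we prove the following.

- One randomized method solves almost surely every problem whose levels have speed $O(k^{\alpha_m})$, where $\alpha_m>0$ depends only on $m$. This includes all bounded speeds.
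- One deterministic method solves every problem of speed $1/(4\sqrt m)$.
- For $m\ge2$, no deterministic method handles a constant speed above $1/\sqrt{m-1}$. No randomized method handles the speed $k^\alpha$ with $\alpha>1/(m-1)$. Both statements hold already for convex $f_k$.

The two methods need no information about the balls. Unlike the method of [9], they use function values, though only to select their answers.

## 2. Random search for a moving ball

Let $R\ge r>0$ and $\theta>0$ be given. Unknown points $z_1,\dots,z_N\in X$ are fixed in advance and satisfy

$$\|z_1-x^0\|\le R,\qquad \|z_{k+1}-z_k\|\le\theta r. \tag{2.1}$$

At step $k$ a search proposes a point $u_k$ and receives a unit vector $g_k$, which may depend on $u_1,\dots,u_k$. The step is a **miss** if $\langle g_k,u_k-z_k\rangle\ge r$. The search is not told whether it has missed.

Our searches maintain compact convex sets $K_k$ and form

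$$K_k^-:=\{x\in K_k:\ \langle g_k,u_k-x\rangle\ge r\}.$$

Once $K_k$ is empty, they propose $x^0$. The **random search** is

$$K_1=B(x^0,R+\theta r),\qquad u_k\ \text{uniform in }K_k,\qquad K_{k+1}=K_k^-+\theta rB. \tag{2.2}$$

If all steps before $k$ are misses, then $z_k\in K_k$.

For $\theta$ large, volume alone is not an adequate potential, because the drift restores what is cut off in the thin directions of $K_k$. We therefore control projections of all dimensions. For a nonempty compact convex set $K$ put

$$V_i(K):=\max_{\dim F=i}\operatorname{vol}_i(\Pi_FK)\quad(1\le i\le m),\qquad V_0:=1,\qquad V_{m+1}:=0.$$

These quantities increase with $K$, and $V_1(K)$ is the diameter of $K$.

**Lemma 2.1.** *Let $K$ be a convex body and $1\le i\le m$.*

*(a) If $K$ contains a segment of length $\ell$ orthogonal to an $(i-1)$-dimensional subspace $F$, then $\ell\operatorname{vol}_{i-1}(\Pi_FK)\le iV_i(K)$.*

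*(b) If $K$ contains a ball of radius $\theta$, then $\theta V_{i-1}(K)\le mV_i(K)$. Moreover, every nonempty compact convex $L\subset K$ satisfies*

$$V_i(L+\theta B)\le V_i(L)+C_1\theta V_{i-1}(K),\qquad C_1:=2m(1+\sqrt m)^m .$$

**Proof.** (a) Project $K$ onto the span of $F$ and the direction of the segment. The length of the fibre over a point of $\Pi_FK$ is a nonnegative concave function with maximum at least $\ell$. Its integral is at least the volume of a cone of height $\ell$ over $\Pi_FK$.

(b) The first inequality follows from (a). For the second, let $e_1,\dots,e_i$ be an orthonormal basis of a subspace $F$. Then

$$\Pi_F(L+\theta B)\subset\Pi_FL+\sum_{l=1}^i[-\theta e_l,\theta e_l].$$

Add the segments one at a time. Each increases the volume by $2\theta$ times the $(i-1)$-volume of a projection of the current set. The current set lies in $\Pi_F(K+\theta\sqrt m\,B)$, and $K+\theta\sqrt m\,B$ lies in a translate of $(1+\sqrt m)K$. Hence each increase is at most $2\theta(1+\sqrt m)^{i-1}V_{i-1}(K)$. ∎

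Put $\beta:=1/(2m+2)$. The next lemma shows that a miss at a well-placed point produces a very deep cut.

**Lemma 2.2.** *Let $K$ be a convex body and $z\in K$. Suppose that $V_{j+1}(K)\le wV_j(K)$ for some $0\le j\le m$ and $w\ge1$. Then there is a set $G\subset K$ of volume $(6mw)^{-m}\operatorname{vol}_mK$ with the following property. If $u\in G$, $\|g\|=1$ and $\langle g,u-z\rangle\ge1$, then $j\ge1$, and the set $K^-=\{x\in K:\langle g,u-x\rangle\ge1\}$ satisfies*

$$V_j(K^-)\le(1-\beta^m)V_j(K).$$

**Proof.** Let $c$ be the centroid of $K$. Put

$$\epsilon=\frac1{3mw},\qquad K_0=\tfrac12(c+K),\qquad G=z+\epsilon(K_0-z).$$

Then $G\subset K$, and $G$ has the stated volume.

Let $u=z+\epsilon(y-z)$ with $y\in K_0$, and suppose $\langle g,u-z\rangle\ge1$. Then $\langle g,y-z\rangle\ge1/\epsilon>w$. Thus $V_1(K)>w$, which excludes $j=0$. Also $\langle g,y-u\rangle\ge1/\epsilon-1$, so

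$$\langle g,y-x\rangle\ge 3mw\qquad\text{for all }x\in K^-. \tag{2.3}$$

Let $v$ maximize $\langle g,\cdot\rangle$ on $K$, and let $h$ be the width of $K$ in the direction $g$. A classical property of the centroid gives $\langle g,v-c\rangle\ge h/(m+1)$ [1, §34]. Hence $\langle g,v-y\rangle\ge\beta h$. It follows that $\langle g,\cdot\rangle\ge\langle g,y\rangle$ on the set $T=v+\beta(K-v)\subset K$. By (2.3), the distance between $T$ and $K^-$ is at least $3mw$.

Now take a $j$-dimensional subspace $F$. If $\operatorname{vol}_j(\Pi_FK)\le V_j(K)/2$, the required bound for $\operatorname{vol}_j(\Pi_FK^-)$ is immediate.

Otherwise, every segment in $K$ orthogonal to $F$ has length at most $2mw$. This follows from Lemma 2.1(a) if $j<m$, and it is trivial if $j=m$. Hence $\Pi_FT$ and $\Pi_FK^-$ are disjoint subsets of $\Pi_FK$. Since $\operatorname{vol}_j(\Pi_FT)=\beta^j\operatorname{vol}_j(\Pi_FK)$, the bound holds for this $F$ too. ∎

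**Theorem 2.1.** *Let $D:=(2m+2)^{m+1}$. There is a constant $A$, depending only on $m$, such that for every $\theta\ge1$ and every path (2.1) the random search satisfies*

$$\mathsf P(\text{steps }1,\dots,N\text{ are all misses})\le(m+1)\Big(\frac{2R}r+2\theta\Big)^{2m^2}\exp\Big(-\frac N{(A\theta)^D}\Big).$$

**Proof.** By scaling we may take $r=1$. The constant $A>1$ will be chosen below. Put $q=2m$ and

$$w_{m+1}=A\theta,\qquad w_i=w_{i+1}^{2m+2}\quad(1\le i\le m),\qquad \pi_i=w_{i+1}^{-m}\quad(0\le i\le m).$$

Then $\pi_0<\pi_1<\dots<\pi_m<1$. Define

$$U_i(K):=\frac{V_i(K)}{w_1\cdots w_i},\qquad Y(K):=\sum_{i=0}^mU_i(K)^q .$$

Since $U_0=1$, we have $Y\ge1$.

Condition on a history in which all steps before $k$ are misses. Write $K,K^-,K'$ for $K_k,K_k^-,K_{k+1}$, and $U_i$ for $U_i(K)$. The set $K$ contains $z_k$ and a ball of radius $\theta$. Let $I$ be the indicator of a miss at step $k$; products with $I$ are taken to be zero when $I=0$. Choose $j$ so that

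$$M:=\max_{0\le i\le m}\pi_iU_i^q=\pi_jU_j^q .$$

*Effect of the cut.* If $j<m$, the choice of $j$ gives $U_{j+1}\le U_j$, that is, $V_{j+1}(K)\le w_{j+1}V_j(K)$. For $j=m$ this inequality is trivial. Apply Lemma 2.2 with $z=z_k$ and $w=w_{j+1}$.

The set $G$ is determined before $u_k$ is drawn, so $u_k\in G$ with probability $(6m)^{-m}\pi_j$. On this event either $I=0$ or $U_j(K^-)^q\le(1-\beta^m)U_j^q$. No term of $Y$ increases in passing from $K$ to $K^-$. Therefore

$$\mathsf E\,[I\,Y(K^-)]\le Y(K)-2c_0M,\qquad 2c_0:=\Big(\frac\beta{6m}\Big)^m. \tag{2.4}$$

*Effect of the drift.* Let $I=1$ and $1\le i\le m$. By Lemma 2.1(b),

$$U_i(K')\le U_i(K^-)+\frac{C_1\theta\,U_{i-1}}{w_i}\le(1+C_1m)U_i .$$

The mean value theorem gives a constant $C_2$, depending only on $m$, such that

$$U_i(K')^q\le U_i(K^-)^q+\frac{C_2\theta}{w_i}\,U_i^{q-1}U_{i-1}.$$

By the definition of $M$,

$$U_i^{q-1}U_{i-1}\le M\,\pi_i^{-(q-1)/q}\pi_{i-1}^{-1/q}\le M\,w_{i+1}^{m}\,w_i^{1/2}.$$

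Since $w_i^{1/2}=w_{i+1}^{m+1}$ and $w_{i+1}\ge A\theta$, we obtain $U_i(K')^q\le U_i(K^-)^q+C_2M/A$. Summing over $i$,

$$Y(K')\le Y(K^-)+mC_2M/A. \tag{2.5}$$

*Conclusion.* Take $A=\max\{mC_2,\,m+1\}/c_0$. We have $M\ge\pi_0Y(K)/(m+1)$ and $\pi_0=(A\theta)^{-m(2m+2)^m}$. Hence (2.4) and (2.5) yield

$$\mathsf E\,[I\,Y(K')]\le Y(K)-c_0M\le\big(1-(A\theta)^{-D}\big)Y(K).$$

Iterate this over $k=1,\dots,N$ and use $Y\ge1$. The probability of $N$ misses is at most $(1-(A\theta)^{-D})^NY(K_1)$. Finally, $Y(K_1)\le(m+1)(2R+2\theta)^{2m^2}$. ∎

**Remark 2.1.** Blind sampling needs about $(R/r)^m$ trials. For fixed $m$ and $\theta$, Theorem 2.1 gives $O(1+\ln(R/r))$ trials. This is the same dependence on $R/r$ as for a ball at rest.

## 3. Deterministic search for a moving ball

For a nonempty compact convex set $K$ consider the **Wills functional**, normalized as

$$W(K):=(2\pi)^{-m/2}\int_{R^m}e^{-\rho(y,K)^2/2}\,dy .$$

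It is translation invariant, increases with $K$, and equals $1$ on points. A change of variables gives $W(tK)\le t^mW(K)$ for $t\ge1$.

Let $\mu_K$ be the probability measure proportional to the integrand, and let $c(K)$ be its mean. This measure is log-concave. We use Grünbaum's inequality in the form of [10]: for a log-concave density, every half-space containing the mean has probability at least $1/e$.

**Lemma 3.1.** *(a) $W(K+sB)\le e^{s\sqrt m}\,W(K)$ for $s>0$.*

*(b) $c(K)\in K$.*

*(c) If $\|g\|=1$ and $K^-=\{x\in K:\langle g,c(K)-x\rangle\ge1\}$ is nonempty, then $W(K^-)\le e^{-0.285}\,W(K)$.*

**Proof.** (a) Since $\rho(y,K)\le\rho(y,K+sB)+s$, for every $\tau>0$ we have

$$\rho(y,K+sB)^2\ge\frac{\rho(y,K)^2}{1+\tau}-\frac{s^2}\tau .$$

After integration and a change of variables,

$$W(K+sB)\le e^{s^2/(2\tau)}(1+\tau)^{m/2}\,W\big(K/\sqrt{1+\tau}\big)\le e^{s^2/(2\tau)+m\tau/2}\,W(K).$$

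The last step uses that $K/\sqrt{1+\tau}$ lies in a translate of $K$. Take $\tau=s/\sqrt m$.

(b) Let $\Phi$ be the standard normal distribution function. We claim that if $\|g\|=1$ and $\langle g,\cdot\rangle\le b$ on $K$, then

$$\mu_K\{y:\langle g,y\rangle\le b+t\}\ge\Phi(t)\qquad\text{for all }t\in R. \tag{3.1}$$

We may assume that $g=e_1$ and $b=0$. Write $y=(y_1,y')$. The function

$$\rho(y,K)^2-y_1^2=\min_{x\in K}\big(\|y'-x'\|^2-2y_1x_1+x_1^2\big)$$

is nondecreasing in $y_1$, because $x_1\le0$ on $K$. So the density of $y_1$ under $\mu_K$ is the standard normal density times a nonincreasing function. This implies (3.1).

By (3.1), $\langle g,c(K)\rangle\le b$. Thus $c(K)$ lies in every closed half-space containing $K$.

(c) Let $H=\{y:\langle g,y-c(K)\rangle\le0\}$. Apply (3.1) to $K^-$ with $t=1$, then use $K^-\subset K$ and Grünbaum's inequality:

$$\Phi(1)W(K^-)\le\mu_{K^-}(H)W(K^-)\le\mu_K(H)W(K)\le(1-1/e)W(K).$$

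Numerically, $(1-1/e)/\Phi(1)<0.7514<e^{-0.285}$. ∎

The **deterministic search** is

$$K_1=X\cap B(x^0,R),\qquad u_k=r\,c(K_k/r),\qquad K_{k+1}=X\cap(K_k^-+\theta rB). \tag{3.2}$$

By Lemma 3.1(b), all its points $u_k$ belong to $X$.

**Theorem 3.1.** *Let $\theta=0.28/\sqrt m$, and let the path satisfy (2.1). If steps $1,\dots,N$ of the search (3.2) are all misses, then $N\le200\,m\ln(eR/r)$.*

**Proof.** Take $r=1$. Then $z_k\in K_k^-$ for $k\le N$, and $W(K_1)\le R^mW(B)\le(eR)^m$. By Lemma 3.1, each cut multiplies $W$ by at most $e^{-0.285}$, and each enlargement multiplies it by at most $e^{0.28}$. Hence $1\le W(K_N^-)\le e^{-N/200}(eR)^m$. ∎

## 4. Convergence of the methods

Divide the steps into consecutive epochs $n=1,2,\dots$. Epoch $n$ consists of $n$ sweeps, each sweep of $n$ blocks, and each block of $n^2$ steps. All indices in epoch $n$ are therefore at most $n^5$.

In block $j$ of each sweep, set $t=t_j:=n(0.9)^j$ and start a new search with $R=n$.

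- The **deterministic method** runs (3.2) with $r=t$ and $\theta=0.28/\sqrt m$.
- The **randomized method** runs (2.2) with $r=t/2$ and $\theta=n^{1/D}$.

When the search proposes $u_k$, the method queries $x_k=\Pi(X,u_k)$. It passes to the search the vector

$$g_k=\begin{cases}(u_k-x_k)/\|u_k-x_k\|,&\text{if }\|u_k-x_k\|\ge t/2,\\ \xi_k(x_k)/\|\xi_k(x_k)\|,&\text{otherwise.}\end{cases}$$

If $\xi_k(x_k)=0$ in the second case, it passes a fixed unit vector. The answer $y_n=x_{k_n}$ is the point of epoch $n$ with the least observed value $f_k(x_k)$.

The proof of the next lemma adapts the segment argument of [9, Lemma 3.1].

**Lemma 4.1.** *Let $a\ge f^*$, and let $S=\{x\in X:f(x)\le a\}$ be bounded. If $k_n$ is increasing, $y_n\in X$ and $\limsup f_{k_n}(y_n)\le a$, then $\rho(y_n,S)\to0$.*

**Proof.** Suppose that $\rho(y_n,S)\ge\epsilon>0$ along a subsequence. Choose $x^*\in X^*$ and $v_k\to x^*$ in $X$ with $f_k(v_k)\to f^*$. For large $n$ in the subsequence, the segment $[v_{k_n},y_n]$ contains a point $y_n'$ with $\rho(y_n',S)=\epsilon$. By quasiconvexity, $\limsup f_{k_n}(y_n')\le a$.

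The points $y_n'$ are bounded. By epi-convergence, each of their accumulation points lies in $S$. This contradicts $\rho(y_n',S)=\epsilon$. ∎

**Theorem 4.1.** *Let Assumptions 1–4 hold, and put $\alpha_m:=1/(6D)$.*

*(a) Suppose that every level $a>f^*$ has speed $O(k^{\alpha_m})$, with a constant that may depend on $a$. Then the randomized method solves the problem almost surely.*

*(b) If a level $a$ has speed $1/(4\sqrt m)$, then the deterministic method gives $f_{k_n}(y_n)\le a$ for all large $n$. In particular, it solves every problem of speed $1/(4\sqrt m)$.*

**Proof.** Fix a level $a$ and its balls (1.2), and let $n$ be large. Throughout epoch $n$ we have $\|z_k-x^0\|\le n$ and $n^{-5p}\le r_k<n$. So each $r_k$ lies in an interval $[t_j,t_j/0.9)$ with $1\le j\le n$.

This index $j$ is nondecreasing in $k$. It changes at most $n-1$ times, so it is constant during one of the $n$ sweeps. Consider block $j$ of the first such sweep. This block is determined by the data, and throughout it

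$$t\le r_k<t/0.9,\qquad R/t\le n^{5p+1}/0.9. \tag{4.1}$$

We check that in this block $f_k(x_k)>a$ implies a miss. For the deterministic method $x_k=u_k$, and (1.3) gives $\langle g_k,u_k-z_k\rangle\ge t$. For the randomized method there are two cases.

- If $\|u_k-x_k\|\ge t/2$, the projection inequality gives $\langle g_k,u_k-z_k\rangle\ge\|u_k-x_k\|\ge t/2$.
- Otherwise (1.3) gives $\langle g_k,u_k-z_k\rangle\ge t-\|u_k-x_k\|\ge t/2$.

Consequently $f_{k_n}(y_n)\le a$ unless all $n^2$ steps of the block are misses.

(a) In the block, $\|z_{k+1}-z_k\|=O(n^{5/(6D)})\,t$. For large $n$ this is at most $n^{1/D}t/2$, so (2.1) holds. By Theorem 2.1 and (4.1), the probability of $n^2$ misses is at most $n^{O(1)}\exp(-n/A^D)$. These probabilities are summable.

Apply the Borel–Cantelli lemma to each level $f^*+1/l$, $l=1,2,\dots$. Almost surely $\limsup f_{k_n}(y_n)\le f^*$, and Lemma 4.1 gives $\rho(y_n,X^*)\to0$.

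(b) In the block, $\|z_{k+1}-z_k\|\le t/(3.6\sqrt m)<0.28\,t/\sqrt m$. By Theorem 3.1 and (4.1), the block can begin with only $O(\ln n)$ consecutive misses. For large $n$ this is fewer than $n^2$. The last assertion follows from Lemma 4.1. ∎

**Corollary 4.1.** *Let Assumptions 1–4 hold. Let $f_k$ be $L_k$-Lipschitz on $R^m$, where $L_k>0$ is nondecreasing and polynomially bounded. Suppose that there are minimizers $z_k$ of $f_k$ on $X$ with*

$$\limsup_{k\to\infty}L_k\|z_{k+1}-z_k\|\le\gamma<\infty .$$

*Then the randomized method solves the problem almost surely. The deterministic method gives $\limsup f_{k_n}(y_n)\le f^*+4\sqrt m\,\gamma$. Its answers approach the set $\{x\in X: f(x)\le f^*+4\sqrt m\,\gamma\}$ if this set is bounded.*

**Proof.** Epi-convergence gives $\limsup f_k(z_k)\le f^*$, so $z_k$ is bounded by Lemma 4.1. Let $0<b<a-f^*$ and $\gamma'>\gamma$. The balls $B(z_k,b/L_k)$ show that the level $a$ has speed $\gamma'/b$.

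Thus every level $a>f^*$ has bounded speed, and every level $a>f^*+4\sqrt m\,\gamma$ has speed $1/(4\sqrt m)$. Apply Theorem 4.1 and Lemma 4.1. ∎

## 5. Unsolvable problems

Let $m\ge2$, $d=m-1$ and $X=R^m$. Write points as $(v,s)\in R^d\times R$. For $\sigma=\pm1$ and convex functions $\psi_k:R^d\to R$ define

$$\varphi^\sigma(s):=\max\{|s-\sigma|,\ 2|s|-2\},\qquad f_k^\sigma(v,s):=\max\{\varphi^\sigma(s),\ \psi_k(v)\}.$$

We take $\xi_k$ to be the subgradient of least norm. This choice satisfies Assumption 4.

**Lemma 5.1.** *Suppose that $\psi_k\le0$ on $B(a_k,r_k)$, where $a_k\to b$ and $0\le r_k\to0$. Suppose also that $\psi_k(v_k)\to\infty$ whenever $v_k\to v\ne b$. Then:*

*(a) the functions $f_k^\sigma$ epi-converge to the function equal to $\varphi^\sigma(s)$ for $v=b$ and to $+\infty$ elsewhere, so $X^*=\{(b,\sigma)\}$ and $f^*=0$;*

*(b) $0\le f_k^\sigma\le2r_k$ on $B((a_k,\sigma),r_k)$;*

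*(c) if $\psi_k(v)>4$, the response at $(v,s)$ does not depend on $\sigma$.*

**Proof.** Part (a) follows from $f_k^\sigma(v,s)\ge\varphi^\sigma(s)=f_k^\sigma(a_k,s)$ and the assumed divergence of $\psi_k$. Part (b) holds because $\varphi^\sigma$ is nonnegative, $2$-Lipschitz and zero at $\sigma$.

For (c), observe that $\max\{\varphi^\sigma(s),4\}=\max\{2|s|-2,4\}$. Hence $f_k^{+1}$ and $f_k^{-1}$ coincide near $(v,s)$. ∎

**Theorem 5.1.** *Let $m\ge2$, and fix a deterministic method on $X=R^m$.*

*(a) For every $\theta>1/\sqrt{m-1}$ there is a convex problem of speed $\theta$, with a unique solution, that the method does not solve.*

*(b) For every $\gamma>0$ there is a convex problem satisfying the hypotheses of Corollary 4.1 on which the answers do not approach $\{f\le f^*+\gamma\sqrt{m-1}/10\}$.*

**Proof.** Fix $\eta\in[0,1)$. Put $\tau_k=k^{-2}$ and $b_0=0\in R^d$. Let $i(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$.

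When the method queries $(v_k,s_k)$, set $b_k=b_{k-1}\pm\tau_ke_{i(k)}$. Choose the sign so that $|\langle e_{i(k)},v_k-b_k\rangle|\ge\tau_k$, and define

$$\psi_k(v)=\frac5{(1-\eta)\tau_k}\max\big\{|\langle e_{i(k)},v-b_k\rangle|-\eta\tau_k,\ \ \|v-b_k\|_\infty-2\tau_k\big\}.$$

Then $\psi_k(v_k)\ge5$. As in Lemma 5.1(c), the response does not depend on $\sigma$. This induction defines two fixed problems, on which the method issues the same answers.

Since $\sum\tau_k<\infty$, the points $b_k$ converge to some $b$. Put

$$a_k=\frac1d\,(b_k+b_{k+1}+\dots+b_{k+d-1}).$$

Among $b_k,\dots,b_{k+d-1}$ the coordinate $i(k)$ is constant. Every other coordinate changes once, by at most $\tau_k$. Hence $\psi_k\le0$ on $B(a_k,\eta\tau_k)$, and Lemma 5.1 applies with $r_k=\eta\tau_k$. Moreover,

$$\|a_{k+1}-a_k\|=\frac1d\,\|b_{k+d}-b_k\|\le\frac{\tau_k}{\sqrt d}. \tag{5.1}$$

(a) Take $\eta=1/(\theta\sqrt d)$. By (5.1) and Lemma 5.1(b), both problems have speed $\theta$. The common answers cannot converge to both $(b,1)$ and $(b,-1)$.

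(b) Take $\eta=0$ and multiply all functions by $\gamma\sqrt d/5$, carrying out the induction with the scaled responses. The functions are Lipschitz with $L_k=\gamma\sqrt d\,k^2$, and $z_k=(a_k,\sigma)$ minimizes the $k$-th one. By (5.1), $L_k\|z_{k+1}-z_k\|\le\gamma$.

The set in (b) lies in $\{|s-\sigma|\le1/2\}$. For $\sigma=1$ and $\sigma=-1$ these sets are at distance at least $1$, so the answers cannot approach both. ∎

**Theorem 5.2.** *Let $m\ge2$ and $\alpha>1/(m-1)$. For every randomized method on $X=R^m$ there is a convex problem of speed $k^\alpha$, with a unique solution, on which the method fails with probability at least $1/3$.*

**Proof.** Since $\alpha d>1$, we can choose $k_0$ with $\sum_{k\ge k_0}(4k^{-\alpha})^d\le1/3$. For $k<k_0$ replace both functions $f_k^\sigma$ by zero.

For $k\ge k_0$ let the points $a_k$ be independent and uniform in $B(0,1/(2k))\subset R^d$. Put

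$$r_k=k^{-\alpha-1},\qquad \psi_k(v)=5\big(\|v-a_k\|/r_k-1\big).$$

Lemma 5.1 applies with $b=0$. Also $\|a_{k+1}-a_k\|\le1/k=k^\alpha r_k$, so every realization has speed $k^\alpha$.

Run the method on both problems with the same random numbers. In the run with $\sigma=1$, the query $(v_k,s_k)$ is independent of $a_k$. Thus

$$\mathsf P(\|v_k-a_k\|<2r_k)\le(4k^{-\alpha})^d .$$

With probability at least $2/3$, none of these events occurs. In that case $\psi_k(v_k)\ge5$ for all $k\ge k_0$, the two runs coincide, and at least one of them fails.

So for one value of $\sigma$ the failure probability is at least $1/3$. By Fubini's theorem, the same holds for some fixed sequence $a_k$. ∎

**Remark 5.1.** In the setting of Corollary 4.1 with $m\ge2$, deterministic methods have an unavoidable worst-case error of order $\sqrt m\,\gamma$, while the randomized method has limiting error zero. We have not determined the best constant in the deterministic threshold. For randomized methods, the critical exponent of growth of the speed lies between $\frac16(2m+2)^{-m-1}$ and $1/(m-1)$, and its value remains open.
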